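\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Fb}{\mathcal{F}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\gammab}{\boldsymbol{\gamma}}

\title{Count Network Autoregression under Common Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Poisson network autoregressions link their nodes through a copula on the waiting times between events. We ask how much a larger network helps when this copula has common shocks. We study stationary first-order models whose network and momentum effects are positive with sum $d<1$, on sparse networks with $N\to\infty$ nodes, observed over $T\geq1$ transitions. Under the Clayton copula the quasi-likelihood estimator converges no faster than $\sqrt T$. Nevertheless, three of the four parameter directions can be estimated at rate $\sqrt{NT}$. The fourth moves the copula parameter together with the scale of the intensities. Its optimal rate in the linear model is $\sqrt{T\log N}$. In the log-linear model its efficiency bound is that of $T\log N/\{(1-d)\log\log N\}$ independent gamma observations, and we attain this bound. These estimators require $T\leq e^{\sqrt N}$, and the lower bounds treat the initial state as given. For the linear model we also estimate the two effects at rate $\sqrt{T\log N}$ without knowing the copula, under a broad class of common shock copulas. All the new estimators are consistent from a single transition.
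\end{abstract}

\noindent\textbf{Keywords}: Clayton copula, frailty, increasing dimension, local asymptotic minimax bound, multivariate count time series.\\[1ex]
\noindent\textbf{AMS 2020 subject classification:} 62M10, 62F12, 62H05

\tableofcontents

\section{Introduction}

Counts recorded on a network often cover many nodes and few periods. They are also exposed to influences that act on all nodes at once. Averaging over nodes does not remove such influences, so one expects the number of periods to be the effective sample size. We examine this expectation for the Poisson network autoregression (PNAR) of \citet{AF24}. It is correct for the usual estimator, but the model contains more information, and the extra amount is governed by the largest count in the network.

\subsection{Related work}

Network autoregression for continuous responses was developed by \citet{Zhu17}. For counts, \citet{FSTD20} obtained dependent Poisson variables by placing a copula on their exponential waiting times. \citet{AF24} combined the two constructions, with either a linear intensity or the log-linear intensity of \citet{FT11}. Their limit theory for the quasi maximum likelihood estimator (QMLE) has the rate $\sqrt{NT}$. It requires both $N$ and $T$ to diverge, and the conditional correlations or covariances between nodes to be summable (their conditions B4 and B4$^L$). The nonlinear theory of \citet{AF23} has requirements of the same kind.

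More recently, \citet{KMCC26} derived mean-field approximations for conditionally independent nodes. \citet{Huang26} allows arbitrary dependence between the sites of a count autoregression, but the deviation terms are then multiplied by the number of sites.

\subsection{Common shocks}

In their data analysis, \citet{AF24} compare two copulas by a heuristic bootstrap. One is Gaussian with decaying correlations. The other is the Clayton copula, which is generated by a common random factor \citep{MO88} and falls outside their large network theory.

Common shocks can make least squares inconsistent in a cross-section \citep{Andrews05}. Linear spatial panels with common shocks and fixed $T$ are treated by \citet{KP20} and \citet{BC26}. For Archimedean copulas with known continuous margins, the simulations of \citet{HMM11} indicate that dimension is as valuable as sample size. None of these works covers the PNAR model. Here the margins are unknown, the waiting times are latent, and each period has an infinite sequence of shocks: one for the first event at every node, one for the second, and so on. To our knowledge, the attainable precision in this setting has not been studied.

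\subsection{Contribution}

We determine the optimal rates under the Clayton copula with unknown parameter $\rho$. Table~\ref{tab} lists them. There $\beta_0$ is the intercept, $\beta_1$ the network effect, $\beta_2$ the momentum effect and $d=\beta_1+\beta_2$.

\begin{table}[h]
\centering
\caption{Optimal rates under the Clayton copula. The network is sparse, the process is stationary with $\beta_1,\beta_2>0$ and $d<1$, the initial state is treated as given, and $1\leq T\leq e^{\sqrt N}$.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Model & Parameter & Rate\\
\midrule
Linear & $\rho(\beta_0,\beta_1,\beta_2)$ & $\sqrt{NT}$\\
 & each of $\rho,\beta_0,\beta_1,\beta_2$ & $\sqrt{T\log N}$\\
\midrule
Log-linear & $(\beta_0+\log\rho,\beta_1,\beta_2)$ & $\sqrt{NT}$\\
 & each of $\rho,\beta_0$ & $\sqrt{T\log N/\{(1-d)\log\log N\}}$\\
\bottomrule
\end{tabular}
\end{table}

The logarithms have a simple origin. Multiplying all intensities by a constant and dividing $\rho$ by the same constant changes only the law of the shocks. A period whose largest count is $M$ uses just $M+1$ shocks, and $M$ grows at most logarithmically in $N$. This gives the lower bounds for the slow rates. The main work is to recover the information from the counts. In the log-linear model we recover all of it, so the last row of the table holds with an exact constant. In contrast, the QMLE is limited to the rate $\sqrt T$.

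In the linear model the logarithmic gain does not depend on the Clayton form. An estimator that uses at most three responses per period, and no knowledge of the copula, estimates $\beta_1$ and $\beta_2$ at rate $\sqrt{T\log N}$. It does so for every common shock copula satisfying a logarithmic moment condition, including the Gumbel, Frank and equicorrelated Gaussian copulas.

\subsection{Outline}

Section~\ref{sec:model} specifies the models and bounds their largest counts. Section~\ref{sec:inf} contains the lower bounds and the estimators. All proofs are in the Appendix.

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $l^1$-norm. Coordinates of $\R^3$ are numbered $0,1,2$, with unit vectors $\mathbf e_j$. The digamma function is $\psi$, and $\mathcal Z$ is a standard normal variable. Constants $c,C>0$ may change from line to line but do not depend on $N$, $T$, $i$ or $t$. Limits are taken as $N\to\infty$, and $T=T_N\geq1$ may stay bounded. An estimator takes an arbitrary value when its formula is undefined.

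\section{Largest counts of a network time series}\label{sec:model}

\subsection{Linear and log-linear PNAR(1) models}

The network is known and non-random. Every node follows at least one other node, and no node follows itself. The nodes followed by $i$ are its neighbours, and $\w_i^\top$ is row $i$ of the row-normalized adjacency matrix. Put
\[
\x_{i,t}=(1,\ \w_i^\top\mathbf Z_{t-1},\ Z_{i,t-1})^\top .
\]
The linear and log-linear models are, respectively,
\begin{align}
Z_{i,t}&=Y_{i,t}, & \lambda_{i,t}&=\betab^\top\x_{i,t},\label{lin}\\
Z_{i,t}&=\log(1+Y_{i,t}), & \lambda_{i,t}&=\exp(\betab^\top\x_{i,t}).\label{loglin}
\end{align}
Let $(U_{1,t,l},\dots,U_{N,t,l})$, for $t\in\mathbb Z$ and $l\geq1$, be independent draws from a copula, and set $X_{i,t,l}=-\log U_{i,t,l}$. The counts are
\begin{equation}\label{dgp}
Y_{i,t}=\max\Big\{k\geq0:\ \sum_{l=1}^kX_{i,t,l}\leq\lambda_{i,t}\Big\}.
\end{equation}
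Let $\Fb_t$ be generated by all variables, latent or observed, up to period $t$. Given $\Fb_{t-1}$, the count $Y_{i,t}$ is Poisson with mean $\lambda_{i,t}$. We use the following conditions.

\begin{enumerate}[label=A\arabic*]
\item $\beta_1,\beta_2>0$ and $d=\beta_1+\beta_2<1$. In model \eqref{lin}, also $\beta_0>0$.
\item There are constants $\kappa>0$ and $D$ such that each network contains a set $S$ of at least $\kappa N$ nodes with the following property. Every $i\in S$ has at most $D$ neighbours, and the sets $\{i\}\cup\{\text{neighbours of }i\}$, $i\in S$, are disjoint.
\end{enumerate}

Condition A2 is what we mean by a sparse network. If all in-degrees and out-degrees are at most $D$, greedy selection gives A2 with $\kappa=(D+1)^{-2}$. Under A1 the model has a stationary solution \citep{DT19,AF24}; we recall a construction in Appendix~\ref{app:max}. The data are $\Y_0,\dots,\Y_T$ from this solution.

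\subsection{Common shock copulas}

\begin{enumerate}[label=A\arabic*,start=3]
\item There are independent copies $F_{t,l}$ of a random distribution function $F$, whose law does not depend on $N$. Given all the $F_{t,l}$, the waiting times are independent and $X_{i,t,l}\sim F_{t,l}$. For every $x>0$, $\E F(x)=1-e^{-x}$ and $\E|\log F(x)|<\infty$.
\end{enumerate}

Apart from the logarithmic moment, A3 is de Finetti's representation of an infinitely exchangeable copula. It holds for the Gaussian copula with a common correlation in $[0,1)$. It also holds for an Archimedean copula generated by the Laplace transform $\phi$ of a variable $V>0$ with $\E\log^+(1/V)<\infty$, because then $F(x)=1-\exp\{-V\phi^{-1}(e^{-x})\}$.

Our main example is the Clayton copula $(\sum_iu_i^{-\rho}-N+1)^{-1/\rho}$ with $\rho>0$. Put $\alpha=1/\rho$. By \citet{MO88} we may take
\begin{equation}\label{frailty}
X_{i,t,l}=\alpha G_{i,t,l},\qquad G_{i,t,l}=\log(1+\mathcal E_{i,t,l}/V_{t,l}),
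\end{equation}
with independent standard exponential variables $\mathcal E_{i,t,l}$ and shocks $V_{t,l}\sim\mathrm{Gamma}(\alpha,1)$. Given $V_{t,l}=v$, the variable $G_{i,t,l}$ has survival function $\exp\{-v(e^x-1)\}$ and density
\begin{equation}\label{gomp}
f_v(x)=v\exp\{x-v(e^x-1)\},\qquad x>0.
\end{equation}
Define $\gammab=\rho\betab$ in model \eqref{lin} and $\gammab=(\beta_0+\log\rho,\beta_1,\beta_2)^\top$ in model \eqref{loglin}. Then $a_{i,t}=\rho\lambda_{i,t}$ equals $\gammab^\top\x_{i,t}$ or $\exp(\gammab^\top\x_{i,t})$, respectively, and
\begin{equation}\label{dgp2}
Y_{i,t}=\max\Big\{k\geq0:\ \sum_{l=1}^kG_{i,t,l}\leq a_{i,t}\Big\}.
\end{equation}
In the parametrization $(\gammab,\alpha)$, therefore, $\alpha$ enters only through the law of the shocks.

\subsection{Bounds for the largest count}

Let $M_t=\max_iY_{i,t}$, let $\delta_*$ be the positive root of $d(e^\delta-1)=\delta$, and define
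\begin{equation}\label{LN}
L_N=\frac{\log N}{\delta_*}\ \text{ in model \eqref{lin}},\qquad
L_N=\frac{\log N}{(1-d)\log\log N}\ \text{ in model \eqref{loglin}}.
\end{equation}

\begin{proposition}\label{prop:max}
Consider either model under A1, with arbitrary networks and copulas. Every moment of $Y_{i,t}$ is bounded uniformly in $N$ and $i$. Moreover, $\E\{M_t-(1+\epsilon)L_N\}^+\to0$ for every $\epsilon>0$.
\end{proposition}

In the linear model, counts of order $\log N$ do occur. They occur in configurations that separate the network effect from the momentum effect.

\begin{proposition}\label{prop:peaks}
Consider model \eqref{lin} under A1--A3. For every $\epsilon>0$ there are $c>0$ and integers $H=H_N\geq c\log N$ with the following property. For large $N$, with probability at least $1-\epsilon$, there are nodes $i$ and $i'$ such that
\[
Y_{i,t}\geq H,\quad \w_i^\top\Y_t\leq\frac H{4D},\qquad\quad
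\w_{i'}^\top\Y_t\geq\frac HD,\quad Y_{i',t}\leq\frac H{4D}.
\]
\end{proposition}

\section{Inference for increasing network size}\label{sec:inf}

The QMLE maximizes $\sum_{t=1}^T\sum_{i=1}^N\{Y_{i,t}\log\lambda_{i,t}(\mathbf b)-\lambda_{i,t}(\mathbf b)\}$ over $\mathbf b$. The gradient of this function is the quasi-score.

\begin{theorem}\label{thm:qmle}
Consider either model under A1, with a Clayton copula and arbitrary networks. There is $c>0$ such that, for all $N$ and $T$, with probability at least $c$ the quasi-score has no zero within distance $c/\sqrt T$ of $\betab$.
\end{theorem}

In particular, at an interior parameter value the QMLE is inconsistent when $T$ is bounded.

\subsection{Lower bounds}

Fix $(\gammab,\alpha)$ and put $\alpha_u=\alpha+u/\sqrt{TL_N}$. Let $\Pp_{N,u}$ be the law of the data when the transitions have parameter $(\gammab,\alpha_u)$ and $\Y_0$ has the stationary law at $(\gammab,\alpha)$. Keeping the law of $\Y_0$ fixed is what we mean by treating the initial state as given. The conditional quasi-likelihood makes the same convention.

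\begin{theorem}\label{thm:lower}
Consider either model under A1, with a Clayton copula, arbitrary networks and any $T_N\geq1$.
\begin{enumerate}
\item For bounded $u_N$, the laws $\Pp_{N,u_N}$ are contiguous to $\Pp_{N,0}$. For all estimators $\tilde\alpha_N$ and every bounded, continuous, non-decreasing $\ell:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{lam}
\lim_{K\to\infty}\liminf_{N\to\infty}\sup_{|u|\leq K}
\E_{N,u}\,\ell\big(\sqrt{TL_N}\,|\tilde\alpha_N-\alpha_u|\big)
\geq\E\,\ell\big(|\mathcal Z|/\sqrt{\psi'(\alpha)}\big).
\end{equation}
\item If $T/\log N\to\infty$, then \eqref{lam} also holds when $\Y_0$ has the stationary law at $(\gammab,\alpha_u)$.
\item Let $|\mathbf v|\leq1$. For large $N$, replacing $\gammab$ by $\gammab+\mathbf v/\sqrt{NT}$ in the transitions changes $\Pp_{N,0}$ by at most $C|\mathbf v|$ in total variation.
\end{enumerate}
\end{theorem}

We have $\beta_j=\alpha\gamma_j$ in the linear model and $\beta_0=\gamma_0+\log\alpha$ in the log-linear model. So \eqref{lam} limits these coefficients to the rate $\sqrt{TL_N}$, even if $\gammab$ is known. By part 3, no coordinate of $\gammab$ can be estimated faster than $\sqrt{NT}$, locally uniformly. We now attain both rates.

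\subsection{Estimation from zero counts}

Under the Clayton copula a zero count involves only the first shock of its period:
\begin{equation}\label{zero}
\Pp(Y_{i,t}=0\mid\Fb_{t-1},V_{t,1})=\exp\{-V_{t,1}(e^{a_{i,t}}-1)\}.
\end{equation}
We remove this shock by comparing groups of nodes. Let $S_t(y,z)$ be the set of $i\in S$ such that, in period $t-1$, node $i$ had count $y$ and each of its neighbours had count $z$. We call these sets cells. For later use define
\begin{equation}\label{tuning}
\epsilon_N=(\log\log N)^{-1/2},\qquad
h=\Big\lfloor\frac{\log N}{(\log\log N)^2}\Big\rfloor,\qquad
n=\lceil N^{1-\epsilon_N/2}\rceil .
\end{equation}

\begin{lemma}\label{lem:cells}
Consider either model under A1--A2, with a Clayton copula. Then $N/|S_t(y,z)|=O_p(1)$ for fixed $y$ and $z$, and $\Pp(|S_t(h,h)|\geq n)\to1$.
\end{lemma}

Fix an integer $q\geq2$. Give the label $g$ to the cell $S_t(g,0)$, for $g=0,\dots,q$, and the label $g=*$ to $S_t(0,1)$. On cell $g$ the threshold $a_{i,t}$ has a constant value $a_g(\gammab)$. Put $b_g=e^{a_g}-1$.

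Let $n_t$ be half the size of the smallest of these cells, rounded down. In each cell take the first $n_t$ nodes and the next $n_t$ nodes. Let $K'_{g,t}$ and $K_{g,t}$ be the numbers of zero counts in these two groups in period $t$. Define
\[
\omega_t=\min_gK'_{g,t}\cdot 1\Big\{\min_gK'_{g,t}\geq\sqrt N\Big\},\qquad
\hat\Lambda_{g,t}=\sum_{j=K_{g,t}+1}^{n_t}\frac1j,\qquad
\hat B_g=\sum_{t=1}^T\omega_t\hat\Lambda_{g,t}.
\]
Harmonic sums are the unbiased estimators of a log-probability in inverse binomial sampling \citep{DeGroot59}. Here $\hat\Lambda_{g,t}$ is nearly unbiased for $V_{t,1}b_g$, and $\omega_t$ discards the periods in which its bias could matter. So $\hat B_g$ is nearly proportional to $b_g$.

Let $\Gamma$ be a known compact rectangle containing $\gammab$. We take $\Gamma\subset(0,\infty)^3$ in model \eqref{lin} and $\Gamma\subset\R\times(0,\infty)^2$ in model \eqref{loglin}. Let $\hat\gammab$ minimize
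\[
\sum_g\Big\{\log\frac{\hat B_g}{\hat B_0}-\log\frac{b_g(\gammab')}{b_0(\gammab')}\Big\}^2
\quad\text{over }\gammab'\in\Gamma .
\]

\begin{theorem}\label{thm:gamma}
Consider either model under A1--A2, with a Clayton copula and $1\leq T\leq e^{\sqrt N}$. There is $q_0$, depending only on $\Gamma$, such that for each fixed $q\geq q_0$,
\[
\hat\gammab-\gammab=O_p\{(NT)^{-1/2}\}.
\]
In the linear model $q_0=2$.
\end{theorem}

\begin{rem}
If $\rho$ is known, Theorem~\ref{thm:gamma} gives the rate $\sqrt{NT}$ for all of $\betab$. This rate therefore needs neither weak dependence between nodes nor $T\to\infty$.
\end{rem}

\subsection{Linear model inference}

We first estimate $\beta_j$, $j=1,2$, without using the copula. In each period solve the linear programme
\begin{equation}\label{lp}
s_{j,t}=\min\Big\{\sum_{i=1}^N|c_i|\,|\x_{i,t}|_1^{1/2}:\ \mathbf c\in\R^N,\ \sum_{i=1}^Nc_i\x_{i,t}=\mathbf e_j\Big\}.
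\end{equation}
It has the form of the design problem of \citet{Elfving52}. When feasible, it has a minimizer $\mathbf c_{j,t}$ with at most three non-zero entries. The constraint makes $\mathbf c_{j,t}^\top\Y_t$ conditionally unbiased for $\beta_j$. Up to a constant, the objective bounds its standard deviation under every copula. Omitting infeasible periods, set
\[
\tilde\beta_j=\frac{\sum_ts_{j,t}^{-1}\,\mathbf c_{j,t}^\top\Y_t}{\sum_ts_{j,t}^{-1}}.
\]

\begin{theorem}\label{thm:free}
Consider model \eqref{lin} under A1--A3, with any $T_N\geq1$. Then
\[
\tilde\beta_j-\beta_j=O_p\{(T\log N)^{-1/2}\},\qquad j=1,2.
\]
\end{theorem}

The Clayton copulas satisfy A3. By Theorem~\ref{thm:lower}, no better rate can be guaranteed over this class when the initial state is given.

Under the Clayton copula we also obtain confidence intervals. Let $i_t$ be the first node with the largest count in period $t-1$. Put $\hat a_t=\hat\gammab^\top\x_{i_t,t}$ and
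\[
\hat\alpha=\frac{\sum_tY_{i_t,t}\,\hat a_t^{-1/2}}{\sum_t\hat a_t^{1/2}},\qquad
\hat\betab=\hat\alpha\hat\gammab,\qquad
r_N=\frac{\sum_t\hat a_t^{1/2}}{\sqrt{T\hat\alpha}}.
\]

\begin{theorem}\label{thm:linclt}
Consider model \eqref{lin} under the conditions of Theorem~\ref{thm:gamma}. Then $r_N/\sqrt{T\log N}$ and its reciprocal are $O_p(1)$, and
\[
r_N\big(\hat\alpha-\alpha,\ \hat\betab-\betab\big)\xrightarrow{d}(\mathcal Z,\ \gammab\mathcal Z).
\]
\end{theorem}

\subsection{Log-linear model inference}

If the shocks $V_{t,1},\dots,V_{t,k}$ were observed, $\sum_{l\leq k}\log V_{t,l}$ would be sufficient for $\alpha$. We show that this sum can be read off from the number of nodes in one cell whose count reaches $k$, with $k$ almost as large as $L_N$. The cell is $S_t(h,h)$. Its intensity is high enough for such counts to occur, and it still has $N^{1-o(1)}$ members.

Let $V_1,\dots,V_k$ be independent $\mathrm{Gamma}(\alpha,1)$ variables. Given these, let $G_l$ be independent with densities $f_{V_l}$, and put
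\[
p_k(a;V)=\Pp(G_1+\dots+G_k\leq a\mid V).
\]
Let $R$ be binomial with parameters $n$ and $p_k(a;V)$ given $V$, and define
\[
m_k(a,\alpha)=\E\log(1+R).
\]
This known function does not involve the network. It is continuous and strictly increasing in $\alpha$, because $p_k$ is strictly increasing in each $V_l$.

\begin{lemma}\label{lem:key}
Consider model \eqref{loglin} under A1. With the notation \eqref{tuning}, let $a=e^{\gamma_0}(1+h)^d$ and $k=(1-\epsilon_N)L_N+O(1)$. Uniformly for $\alpha$ in compact subsets of $(0,\infty)$,
\begin{enumerate}
\item $\Var\{\log(1+R)-\sum_{l=1}^k\log V_l\}=o(k)$,
\item $\partial m_k(a,\alpha)/\partial\alpha=k\psi'(\alpha)+o(k)$.
\end{enumerate}
Moreover, $0\leq\partial m_k(a',\alpha)/\partial\log a'\leq k+a'$ for all $a',\alpha>0$.
\end{lemma}

Put $\hat d=\hat\gamma_1+\hat\gamma_2$ and
\[
\hat a=e^{\hat\gamma_0}(1+h)^{\hat d},\qquad
\hat k=\Big\lfloor\frac{(1-\epsilon_N)\log N}{(1-\hat d)\log\log N}\Big\rfloor .
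\]
Let $\mathcal T$ be the set of periods $1\leq t\leq T$ with $|S_t(h,h)|\geq n$. For $t\in\mathcal T$, let $R_t$ count those of the first $n$ nodes of $S_t(h,h)$ that have $Y_{i,t}\geq\hat k$. Define $\hat\alpha$ and $\hat\beta_0$ by
\begin{equation}\label{ee}
m_{\hat k}(\hat a,\hat\alpha)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\log(1+R_t),\qquad
\hat\beta_0=\hat\gamma_0+\log\hat\alpha .
\end{equation}

\begin{theorem}\label{thm:eff}
Consider model \eqref{loglin} under the conditions of Theorem~\ref{thm:gamma}. For every bounded sequence $u_N$, under $\Pp_{N,u_N}$,
\[
\sqrt{\frac{T\log N}{(1-d)\log\log N}}\ (\hat\alpha-\alpha_{u_N})\xrightarrow{d}\frac{\mathcal Z}{\sqrt{\psi'(\alpha)}}.
\]
Hence $\hat\alpha$ attains equality in \eqref{lam}. Under $\Pp_{N,0}$, also $\sqrt{TL_N}(\hat\beta_0-\beta_0)\xrightarrow{d}\mathcal Z/\{\alpha\sqrt{\psi'(\alpha)}\}$.
\end{theorem}

\subsection{Further discussion}

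\paragraph{Choice of link:} Rescaling the intensities changes every coefficient of the linear model, but only the intercept of the log-linear model. With an unknown Clayton parameter, the network effect thus has the rate $\sqrt{T\log N}$ under one link and $\sqrt{NT}$ under the other. The theory for weakly dependent nodes shows no such difference.

\paragraph{Size of the gain:} For $d=1/2$, the value in the main simulations of \citet{AF24}, we have $\delta_*\approx1.256$. In the linear model $L_N$ is then about $5$ for $N=500$ and about $11$ for $N=10^6$. These figures are first-order approximations. The sequences \eqref{tuning} were chosen for the proofs, and we make no claim about finite-sample performance.

\paragraph{What is not determined:} In the linear model we obtain the optimal rate but not the optimal constant. The slow-rate lower bounds use the confounding in \eqref{dgp2}, so they need not hold within other parametric copula families. Finally, a stationary $\Y_0$ carries information of its own. Part 2 of Theorem~\ref{thm:lower} shows that it does not affect \eqref{lam} when $T/\log N\to\infty$. For shorter series we have not evaluated it.

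\appendix
\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

We repeatedly use the following fact. If $A_{N,t}\geq0$ has the same law for all $t$, then
\begin{equation}\label{fact}
1/A_{N,1}=O_p(1)\quad\Longrightarrow\quad T\Big/\sum_{t=1}^TA_{N,t}=O_p(1).
\end{equation}
Indeed, if $\Pp(A_{N,t}<c)\leq\epsilon$, Markov's inequality shows that at least half of the terms are at least $c$ with probability at least $1-2\epsilon$. Note also that under A1 all intensities are at least $\lambda_*>0$, where $\lambda_*=\beta_0$ in model \eqref{lin} and $\lambda_*=e^{\beta_0}$ in model \eqref{loglin}.

\subsection{Proof of Proposition~\ref{prop:max}}\label{app:max}

Let $\Y^{(s)}$ solve the recursion started from zero in period $-s$. Counts are non-decreasing in the intensities, and intensities are non-decreasing in the previous counts. So $\Y_t^{(s)}$ is non-decreasing in $s$.

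For this solution write $\bar Y=(\beta_1\w_i^\top\Y_{t-1}+\beta_2Y_{i,t-1})/d$, a convex combination of counts. Suppose that $\lambda_{i,t}\leq A+\eta\bar Y$ and that $r=\eta(e^\delta-1)/\delta<1$. The Poisson generating function, Jensen's inequality and convexity give
\[
\E e^{\delta Y_{i,t}}\leq e^{(e^\delta-1)A}\,\E e^{r\delta\bar Y}
\leq e^{(e^\delta-1)A}\Big(\max_j\E e^{\delta Y_{j,t-1}}\Big)^r .
\]
Iterating from the zero initial state,
\begin{equation}\label{mgf}
\log\E e^{\delta Y_{i,t}}\leq(e^\delta-1)A/(1-r).
\end{equation}
In model \eqref{lin} take $A=\beta_0$, $\eta=d$ and any $0<\delta<\delta_*$. In model \eqref{loglin}, concavity of the logarithm gives $\lambda_{i,t}\leq e^{\beta_0}(1+\bar Y)^d$. So any $\eta>0$ is allowed, with $A=\eta+C\eta^{-d/(1-d)}$. Choosing $\eta$ so that $r=1/2$ gives
\begin{equation}\label{mgf2}
\log\E e^{\delta Y_{i,t}}\leq Ce^{\delta/(1-d)},\qquad\delta\geq1 .
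\end{equation}
By monotone convergence, $\Y_t=\lim_s\Y_t^{(s)}$ is finite and satisfies the same bounds. It is stationary, and it solves the recursion because the convergent integer sequences are eventually constant. This proves the claim about moments.

Next,
\[
\E\{M_t-(1+\epsilon)L_N\}^+\leq\delta^{-1}Ne^{-(1+\epsilon)\delta L_N}\max_i\E e^{\delta Y_{i,t}}.
\]
In model \eqref{lin} this tends to zero for $\delta_*/(1+\epsilon)<\delta<\delta_*$. In model \eqref{loglin} take $\delta=(1-d)\log L_N$. Then $\delta L_N\sim\log N$, and \eqref{mgf2} bounds the maximum by $e^{CL_N}=N^{o(1)}$. The bound is therefore $N^{-\epsilon+o(1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:peaks}}

Fix an integer $K\geq2$ with $K>48D/\epsilon$. Put $x_*=\min(\beta_0,\beta_2/K)$ and $I=\E|\log F(x_*)|\in(0,\infty)$. Let $H=K^J$ be the largest power of $K$ with $6IH\leq\log N$. Then $H\geq\log N/(6IK)$.

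Let $A_i$ be the event that, for each $j=0,\dots,J$, the first $K^j$ waiting times of node $i$ in period $t-J+j$ are at most $x_*$. On $A_i$ we have $Y_{i,t-J}\geq1$. A count of at least $K^{j-1}$ makes the next intensity at least $\beta_2K^{j-1}\geq K^jx_*$. By induction, $Y_{i,t}\geq H$ on $A_i$.

Given all the $F_{s,l}$, the events $A_i$ are independent with a common probability $\pi$. This is a product of between $H$ and $2H$ independent copies of $F(x_*)$. By the law of large numbers, $\pi\geq e^{-3IH}\geq N^{-1/2}$ with probability tending to one. Chebyshev's inequality then gives
\begin{equation}\label{many}
\Pp\Big(\sum_{i\in S}1_{A_i}>|S|\pi/2\Big)\to1 .
\end{equation}

To control the other nodes we change the measure along one node, in the spirit of \citet{LPP95}. Let $\mathrm Q_i$ have density $1_{A_i}/\pi$ with respect to $\Pp$. Under $\mathrm Q_i$, different periods still have independent waiting times. The waiting times that $A_i$ does not constrain keep their joint law. So each count of a node other than $i$ still has its intensity as conditional mean. The count of $i$ in period $t-J+j$ is at most $K^j$ plus the count formed from its unconstrained waiting times, and the latter has the intensity as conditional mean.

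Write $u_s=\max_{i'}\E_{\mathrm Q_i}Y_{i',s}$ and $\mu=\beta_0/(1-d)$. We have shown that
\[
u_{t-J-1}=\mu,\qquad u_{t-J+j}\leq\beta_0+d\,u_{t-J+j-1}+K^j .
\]
Hence $u_{t-1}\leq\mu+2H/K$. For $i'\neq i$ and large $N$ it follows that
\begin{equation}\label{others}
\E_{\mathrm Q_i}Y_{i',t}\leq\beta_0+d\,u_{t-1}\leq3H/K .
\end{equation}

Let $B$ count the $i\in S$ for which $A_i$ occurs and $\w_i^\top\Y_t>H/(4D)$. No node follows itself, so \eqref{others} and Markov's inequality give
\[
\E\frac{B}{|S|\pi}=\frac1{|S|}\sum_{i\in S}\mathrm Q_i\Big(\w_i^\top\Y_t>\frac H{4D}\Big)\leq\frac{12D}K .
\]
Together with \eqref{many}, this shows that the required node $i$ exists with probability at least $1-24D/K-o(1)$.

Finally choose a neighbour $\sigma(i')$ of each $i'\in S$. These nodes are distinct by A2, and $\w_{i'}^\top\Y_t\geq H/D$ on $A_{\sigma(i')}$. Repeat the argument with the events $A_{\sigma(i')}$, using \eqref{others} to bound $Y_{i',t}$. This gives the node $i'$ with the same probability. \qed

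\subsection{Proof of Theorem~\ref{thm:qmle}}

Put $\xi_{i,t}=Y_{i,t}-\lambda_{i,t}$ and $\bar\xi_t=N^{-1}\sum_i\xi_{i,t}$. By \eqref{frailty}, $\E(Y_{i,t}\mid\Fb_{t-1},V_{t,1}=v)$ is non-decreasing in $v$. Therefore
\begin{equation}\label{neg}
\E(\xi_{i,t}1\{V_{t,1}\leq v_0\}\mid\Fb_{t-1})\leq0\quad\text{for every }v_0>0 .
\end{equation}
The count vanishes unless $X_{i,t,1}\leq\lambda_{i,t}$. It is at most one plus the count formed from the later waiting times. Hence
\[
\E(Y_{i,t}\mid\Fb_{t-1},V_{t,1}=v)\leq v(e^{\rho\lambda_{i,t}}-1)(1+\lambda_{i,t}).
\]
Choose $K$ with $\Pp(\lambda_{i,t}\leq K)\geq1/2$ for all $N$ and $i$. Then choose $v_0$ with $v_0(e^{\rho K}-1)(1+K)\leq\lambda_*/2$. On $\{\lambda_{i,t}\leq K\}$, the left side of \eqref{neg} is at most $-\Pp(V_{t,1}\leq v_0)\lambda_*/2$. Averaging gives $\E(\bar\xi_t1\{V_{t,1}\leq v_0\})\leq-c$, and so $\E\bar\xi_t^2\geq c^2$.

Let $Q=T^{-1/2}\sum_t\bar\xi_t$. The $\bar\xi_t$ are martingale differences with bounded fourth moments. Thus $\E Q^2\geq c^2$, and $\E Q^4\leq C$ by Burkholder's inequality. The Paley--Zygmund inequality gives $\Pp(|Q|\geq c_1)\geq2c_2$ for some $c_1,c_2>0$.

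Every zero $\mathbf b$ of the quasi-score satisfies $\sum_{i,t}\{Y_{i,t}-\lambda_{i,t}(\mathbf b)\}=0$. In model \eqref{loglin} this is the equation for the intercept. In model \eqref{lin} it follows on multiplying the quasi-score by $\mathbf b^\top$. So if $|\mathbf b-\betab|\leq1$, then $|Q|\leq\sqrt T|\mathbf b-\betab|\,\Xi$, where
\[
\Xi=\frac1{NT}\sum_{i,t}\sup_{|\mathbf b'-\betab|\leq1}|\nabla\lambda_{i,t}(\mathbf b')| .
\]
By Proposition~\ref{prop:max}, $\E\Xi\leq C$, so $\Pp(\Xi>C/c_2)\leq c_2$. With probability at least $c_2$, every such zero therefore satisfies $\sqrt T|\mathbf b-\betab|\geq c_1c_2/C$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Proof of (1)}

Take a sequence of independent $\mathrm{Gamma}(\alpha_u,1)$ variables. Independently, take $\Y_0$ and the $\mathcal E_{i,t,l}$, whose laws do not depend on $u$. Generate the data by \eqref{frailty} and \eqref{dgp2}. In period $t$, use the next unused gamma variables as $V_{t,1},V_{t,2},\dots$, and stop as soon as every node has passed its threshold. This is a stopping time, so the remaining variables are again an independent gamma sequence. The output has law $\Pp_{N,u}$. The procedure does not involve $u$, and it consumes $\sum_t(M_t+1)$ gamma variables.

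Fix $\epsilon>0$ and let $\nu=\lceil(1+2\epsilon)TL_N\rceil$. We have
\[
\sum_t(M_t+1)\leq(1+\epsilon)TL_N+T+\sum_t\{M_t-(1+\epsilon)L_N\}^+ .
\]
For $u=0$, Proposition~\ref{prop:max} shows that more than $\nu$ variables are needed with probability tending to zero. This event depends only on the first $\nu$ gamma variables and on the auxiliary variables.

The gamma family is regular with Fisher information $\psi'(\alpha)$. So the sample of size $\nu$ is locally asymptotically normal in $u$, with information $(1+2\epsilon)\psi'(\alpha)$. By contiguity, the event above has vanishing probability for every bounded $u_N$. Up to $o(1)$ in total variation, $\Pp_{N,u_N}$ is thus the image of this sample under a Markov kernel that does not depend on $u_N$. This proves the contiguity claim.

It also turns $\tilde\alpha_N$ into a randomized estimator based on the gamma sample, with the same risk up to $o(1)$. The H\'ajek--Le Cam theorem \citep[Thm.~8.11]{vdV98} bounds the local asymptotic minimax risk below by the risk of a centred normal variable whose variance is the inverse information. This gives \eqref{lam} with $(1+2\epsilon)\psi'(\alpha)$ in place of $\psi'(\alpha)$. Let $\epsilon\downarrow0$. \qed

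\subsubsection{Proof of (2)}

If $Y$ is Poisson with mean $\lambda$, then
\[
\frac{\partial\,\E\log(1+Y)}{\partial\log\lambda}=\lambda\,\E\log\frac{2+Y}{1+Y}\leq\lambda\,\E\frac1{1+Y}\leq1 .
\]
In model \eqref{loglin}, $\max_i\E(Z_{i,t}-Z^{(s)}_{i,t})$ therefore contracts by the factor $d$ in each period. The same is immediate in model \eqref{lin}. In both models, $Y_{i,0}\neq Y_{i,0}^{(s)}$ implies $(1+Y_{i,0})(Z_{i,0}-Z_{i,0}^{(s)})\geq1$. Taking square roots and using the Cauchy--Schwarz inequality,
\[
\Pp(\Y_0\neq\Y_0^{(s)})\leq CNd^{s/2}.
\]
The constant is locally uniform in the parameters by \eqref{mgf}. Take $s=\lceil C'\log N\rceil$ with $C'$ large. Then the stationary process and the process started from zero in period $-s$ agree from period $0$ onwards with probability tending to one, uniformly for bounded $u$. Apply the proof of (1) to the latter process. It has $T+s=(1+o(1))T$ transitions, and its counts are dominated by the stationary ones. \qed

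\subsubsection{Proof of (3)}

Let $\theta_{i,t}$ be the ratio of the perturbed threshold to $a_{i,t}$. In both models, for large $N$,
\[
|\log\theta_{i,t}|\leq C|\mathbf v|\,|\x_{i,t}|/\sqrt{NT}.
\]
The perturbation is equivalent to keeping $a_{i,t}$ and dividing each $G_{i,t,l}$ by $\theta_{i,t}$. By \eqref{gomp}, the Kullback--Leibler divergence between the conditional laws of $G$ and $G/\theta$, averaged over $V$, is
\[
-\log\theta+(1-\theta)\E G+\E\{V(e^{\theta G}-e^G)\}.
\]
The variable $Ve^{\theta G}=V^{1-\theta}(V+\mathcal E)^\theta$ is integrable for $0<\theta<1+\alpha$. So the divergence is smooth near $\theta=1$, where it attains its minimum value zero. It is therefore at most $C\log^2\theta$ for $|\log\theta|\leq\eta$, with some $\eta>0$.

Let $\Pp'$ be the perturbed law with each $\log\theta_{i,t}$ truncated to $[-\eta,\eta]$. In each period reveal the variables in order of $l$: first $V_{t,l}$, then the waiting times of the nodes that have not yet passed their thresholds. Node $i$ reveals $Y_{i,t}+1$ waiting times, and whether it reveals the $l$-th is decided before $V_{t,l}$ is drawn. By the chain rule and Proposition~\ref{prop:max}, the divergence of $\Pp_{N,0}$ from $\Pp'$ is at most
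\[
C\sum_{i,t}\E\{(1+\lambda_{i,t})\log^2\theta_{i,t}\}\leq C|\mathbf v|^2 .
\]
By Pinsker's inequality the two laws are within $C|\mathbf v|$ in total variation. Under $\Pp_{N,0}$, truncation occurs with probability at most $\eta^{-2}\sum_{i,t}\E\log^2\theta_{i,t}\leq C|\mathbf v|^2$. So it occurs with probability at most $C|\mathbf v|$ under $\Pp'$. The truncated and untruncated processes agree until the first truncation, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:cells}}

Fix a large $K$. Call $i\in S$ moderate if $a_{j,t-1}\leq K$ for $j=i$ and for every neighbour $j$ of $i$. By Proposition~\ref{prop:max} and Markov's inequality, at least $\kappa N/2$ nodes are moderate with probability at least $1-C/K$.

Condition on $\Fb_{t-2}$ and on the shocks $V_l=V_{t-1,l}$. On $[0,K]$ we have $f_v\geq v\exp(-ve^K)$, and the survival function is at least $\exp(-ve^K)$. Integrating over a simplex, a node with threshold in $[\rho\lambda_*,K]$ has count $y$ with probability at least
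\[
\pi_y=\frac{(\rho\lambda_*)^y}{y!}\Big(\prod_{l\leq y}V_l\Big)\exp\Big(-e^K\sum_{l\leq y+1}V_l\Big).
\]
By A2, the moderate nodes belong to $S_t(y,z)$ independently, each with probability at least $\pi=\min(\pi_y,\pi_z)^{D+1}$. For fixed $y$ and $z$, the variable $\pi$ is positive and its law does not depend on $N$. For $y=z=h$,
\[
-\log\pi=O_p(h\log h)=o_p(\epsilon_N\log N),
\]
so $N\pi/n\to\infty$ in probability. In both cases, Chebyshev's inequality gives $|S_t(y,z)|\geq\kappa N\pi/4$ with probability at least $1-C/K-o(1)$. As $K$ is arbitrary, both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:gamma}}

\paragraph{Step 1: the ratios.} Condition on $\Fb_{t-1}$ and $V_{t,1}$, and suppose $n_t\geq1$; otherwise $\omega_t=0$. Write $\E_t$ and $\Var_t$ for conditional moments. By \eqref{zero}, all the $K_{g,t}$ and $K'_{g,t}$ are independent. Those of cell $g$ are binomial with parameters $n_t$ and $p=\exp(-V_{t,1}b_g)$. Put $\mu=n_tp$, and let $K^-$ be binomial with parameters $n_t-1$ and $p$.

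We have $\E_t\hat\Lambda_{g,t}=\sum_{j\leq n_t}(1-p)^j/j$. Indeed, both sides vanish at $p=1$ and have derivative $-\{1-(1-p)^{n_t}\}/p$. Hence
\[
0\leq V_{t,1}b_g-\E_t\hat\Lambda_{g,t}=\sum_{j>n_t}\frac{(1-p)^j}j\leq\frac{e^{-\mu}}\mu .
\]
On the other hand,
\[
\E_t\omega_t\leq\E_t(K'_{g,t}1\{K'_{g,t}\geq\sqrt N\})=\mu\,\Pp_t(K^-\geq\sqrt N-1)\leq\mu e^\mu2^{1-\sqrt N},
\]
because $\E_t2^{K^-}\leq e^\mu$. So the expected sum of the weighted biases over all periods is at most $T2^{1-\sqrt N}$. This is $o(\sqrt{NT})$ for $T\leq e^{\sqrt N}$.

The Efron--Stein inequality gives
\[
\Var_t\hat\Lambda_{g,t}\leq\mu\,\E_t\frac1{(K^-+1)^2}\leq\mu\,\E_t\frac2{(K^-+1)(K^-+2)}\leq\frac2\mu .
\]
For $N\geq4$ we also have $\E_t\omega_t^2\leq2\E_t\{K'_{g,t}(K'_{g,t}-1)\}\leq2\mu^2$. By conditional independence, $\omega_t(\hat\Lambda_{g,t}-\E_t\hat\Lambda_{g,t})$ is a martingale difference with variance at most $4N$. Therefore
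\[
\hat B_g=b_g\sum_t\omega_tV_{t,1}+O_p(\sqrt{NT}).
\]
Lemma~\ref{lem:cells} gives $N/n_t=O_p(1)$. Both $V_{t,1}$ and $1/V_{t,1}$ are $O_p(1)$, so Chebyshev's inequality gives $N/(\omega_tV_{t,1})=O_p(1)$. Put $\Psi_g=\log(b_g/b_0)$. By \eqref{fact},
\[
\log(\hat B_g/\hat B_0)=\Psi_g(\gammab)+O_p\{(NT)^{-1/2}\}.
\]
The definition of $\hat\gammab$ now yields $\Psi_g(\hat\gammab)-\Psi_g(\gammab)=O_p\{(NT)^{-1/2}\}$ for each $g$.

\paragraph{Step 2: inversion.} It remains to find $q$ such that
\begin{equation}\label{inv}
|\gammab'-\gammab''|\leq C\max_{g\in\{0,\dots,q,*\}}|\Psi_g(\gammab')-\Psi_g(\gammab'')|\quad\text{on }\Gamma .
\end{equation}
In model \eqref{lin}, put $Q=(b_1-b_0)^2/(b_2-2b_1+b_0)$. Direct calculation gives
\[
e^{\gamma_0}=\frac Q{Q-b_0},\qquad e^{\gamma_1}=1+\frac{b_*-b_0}Q,\qquad e^{\gamma_2}=1+\frac{b_1-b_0}Q .
\]
These expressions are smooth and depend only on the ratios $b_g/b_0$. So \eqref{inv} holds with $q=2$, by compactness.

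In model \eqref{loglin}, $a_y=e^{\gamma_0}(1+y)^{\gamma_2}$ and $a_*=e^{\gamma_0}2^{\gamma_1}$. Suppose that \eqref{inv} fails for every $q$. Choose $\gammab'_q\neq\gammab''_q$ for which the maximum in \eqref{inv} is at most $|\gammab'_q-\gammab''_q|/q$. Along a subsequence they converge to $\gammab'$ and $\gammab''$, and their normalized difference converges to a unit vector $\mathbf v$.

Every $\Psi_g$ then agrees at $\gammab'$ and $\gammab''$. Since $\Psi_y\sim e^{\gamma_0}y^{\gamma_2}$ as $y\to\infty$, their coordinates $0$ and $2$ agree, and $\Psi_*$ gives $\gammab'=\gammab''$. It follows that every $\Psi_g$ has derivative zero at $\gammab'$ in direction $\mathbf v$. Thus
\[
\frac{a_y}{1-e^{-a_y}}\{v_0+v_2\log(1+y)\}
\]
is constant in $y$. As $a_y\to\infty$, this forces $v_0=v_2=0$. The derivative of $\Psi_*$ then gives $v_1=0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

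The vector $\mathbf c_{j,t}$ is a function of $\Y_{t-1}$, and $\lambda_{i,t}\leq|\betab|\,|\x_{i,t}|_1$. By Minkowski's inequality, $s_{j,t}^{-1}(\mathbf c_{j,t}^\top\Y_t-\beta_j)$ is a martingale difference with conditional variance at most $|\betab|$. Here this term and $s_{j,t}^{-1}$ are zero in infeasible periods. Hence
\[
\tilde\beta_j-\beta_j=O_p(\sqrt T)\Big/\sum_ts_{j,t}^{-1}.
\]
By \eqref{fact} it suffices to show that $s_{j,t}=O_p\{(\log N)^{-1/2}\}$.

Apply Proposition~\ref{prop:peaks} to period $t-1$, and Markov's inequality to node $1$. With probability at least $1-\epsilon-o(1)$ there are three nodes with regressors $\x^r=(1,u_r,v_r)^\top$, $r=0,1,2$, such that
\[
u_1,v_2\geq H/D,\qquad 0\leq u_0,v_0,v_1,u_2\leq H/(4D).
\]
The vectors $(\x^1-\x^0)/u_1$ and $(\x^2-\x^0)/v_2$ have coordinate $0$ equal to zero. They lie within $l^1$-distance $1/2$ of $\mathbf e_1$ and $\mathbf e_2$, respectively. By the Neumann series, $\mathbf e_j$ is a linear combination of them whose coefficients have absolute sum at most $2$. For large $N$ we have $|\x^0|_1,|\x^1|_1\leq2u_1$ and $|\x^0|_1,|\x^2|_1\leq2v_2$. This feasible point of \eqref{lp} gives $s_{j,t}\leq4\sqrt{2D/H}$, and $H\geq c\log N$. \qed

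\subsection{Proof of Theorem~\ref{thm:linclt}}

Write $a_t=a_{i_t,t}$ and $\lambda_t=\alpha a_t$. Then $\beta_0+\beta_2M_{t-1}\leq\lambda_t\leq\beta_0+dM_{t-1}$. Put $r^\circ_N=\sum_ta_t^{1/2}/\sqrt{T\alpha}$. Proposition~\ref{prop:max} gives $r^\circ_N=O_p(\sqrt{T\log N})$. Proposition~\ref{prop:peaks} and \eqref{fact} give $\sqrt{T\log N}/r^\circ_N=O_p(1)$.

Let $\alpha^\circ$ be $\hat\alpha$ with $a_t$ in place of $\hat a_t$. Then
\[
r^\circ_N(\alpha^\circ-\alpha)=T^{-1/2}\sum_t\chi_t,\qquad\chi_t=(Y_{i_t,t}-\lambda_t)/\sqrt{\lambda_t}.
\]
Given $\Fb_{t-1}$, the count $Y_{i_t,t}$ is Poisson with mean $\lambda_t$. Expanding its log characteristic function,
\[
\big|\E(e^{\mathrm iz\chi_t/\sqrt T}\mid\Fb_{t-1})-e^{-z^2/(2T)}\big|\leq|z|^3T^{-3/2}\lambda_t^{-1/2}.
\]
By telescoping, the characteristic function of $T^{-1/2}\sum_t\chi_t$ is within $|z|^3T^{-1/2}\E\lambda_1^{-1/2}$ of $e^{-z^2/2}$. This tends to zero because $\lambda_1\geq\beta_0$ and $\lambda_1\to\infty$ in probability.

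The regressors are non-negative and $\gammab$ is positive. So Theorem~\ref{thm:gamma} gives $\max_t|\hat a_t/a_t-1|=O_p\{(NT)^{-1/2}\}$. All the terms defining $\hat\alpha$ are non-negative, and hence $\hat\alpha-\alpha^\circ=O_p\{(NT)^{-1/2}\}$. Both this difference and $\hat\gammab-\gammab$ are $o_p(1/r^\circ_N)$, and $r_N/r^\circ_N\to1$ in probability. Slutsky's lemma completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Both $\log h$ and $\log k$ equal $\log\log N+O(\log\log\log N)$. Hence $a=o(k)$, and Stirling's formula gives
\[
\log(a^k/k!)=-(1-\epsilon_N)\log N+O(k\log\log\log N).
\]
Consequently
\begin{equation}\label{Delta}
\log(na^k/k!)=\{1/2+o(1)\}\,\epsilon_N\log N,\qquad \epsilon_N\log N/k\to\infty .
\end{equation}
Let $(z_1,\dots,z_k)$ be uniform on $\{z_l\geq0,\ \sum_lz_l\leq a\}$. By \eqref{gomp},
\begin{equation}\label{factor}
p_k(a;V)=\frac{a^k}{k!}\Big(\prod_{l\leq k}V_l\Big)e^{\Theta},\qquad
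\Theta=\log\E_z\exp\sum_{l\leq k}\{z_l-V_l(e^{z_l}-1)\}.
\end{equation}
Since $\Pp(z_1>x)\leq e^{-kx/a}$, we have $\E_z(e^{z_1}-1)\leq a/(k-a)$. Jensen's inequality gives the first of the bounds
\begin{equation}\label{Theta}
-\frac a{k-a}\sum_{l\leq k}V_l\leq\Theta\leq a ,
\end{equation}
and the second is immediate. Both hold whenever $a<k$.

\subsubsection{Proof of (1)}

The bound \eqref{Theta} is too crude when $d>1/2$, so we estimate the derivatives of $\Theta$. They are
\[
-\partial\Theta/\partial V_l=\tau_l=\E(e^{G_l}-1\mid V,\ G_1+\dots+G_k\leq a)\in[0,e^a].
\]
Suppose $\sum_lV_l\leq2\alpha k$, and let $\Phi$ be the distribution function of $G_2+\dots+G_k$ given $V$. The densities \eqref{gomp} are log-concave. Convolutions of log-concave densities and their distribution functions are log-concave \citep{Prekopa73}, so $\Phi$ is log-concave. Apply \eqref{factor} and \eqref{Theta} with $k-1$ terms, at $a$ and at $2a$. For large $N$,
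\[
\log\Phi(2a)-\log\Phi(a)\geq(k-1)\log2-Ca\geq k/2 .
\]
By concavity, $(\log\Phi)'\geq s=k/(2a)$ on $(0,a]$.

The conditional density of $G_1$ in the definition of $\tau_1$ is proportional to $f_{V_1}(x)\Phi(a-x)$. This is $e^{-(s-1)x}$ times a non-increasing function. So $G_1$ is conditionally stochastically smaller than an exponential variable with rate $s-1$, and $\tau_1\leq1/(s-2)$. The same bound holds for every $\tau_l$.

The Poincar\'e inequality for independent gamma variables with unit scale states that $\Var f(V)\leq\sum_l\E\{V_l(\partial_lf)^2\}$; see \citet[Ch.~4]{BGL14}. It gives
\begin{equation}\label{varTheta}
\Var\,\Theta\leq\frac{\alpha k}{(s-2)^2}+e^{2a}\,\E\Big(\sum_lV_l\,1\Big\{\sum_lV_l>2\alpha k\Big\}\Big)=o(k).
\end{equation}
Here we used $s\to\infty$, $a=o(k)$ and the Chernoff bound $Ce^{-ck}$ for the last expectation.

It remains to compare $\log(1+R)$ with $\log\mu$, where $\mu=np_k(a;V)$. Put $Q=(1+R)/(1+\mu)$. Then $\E(Q\mid V)=1$ and $\E(Q^{-1}\mid V)\leq(1+\mu)\min(1,\mu^{-1})\leq2$. Since $\log^2Q\leq Q+Q^{-1}-2$, we get $\E\log^2Q\leq1$.

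Put $\Sigma=\sum_l\{\log V_l-\psi(\alpha)\}$ and $\Delta=\E\log\mu$. By \eqref{Delta}--\eqref{Theta}, $\Delta/k\to\infty$ and
\begin{equation}\label{logmu}
\log\mu=\Delta+\Sigma+(\Theta-\E\Theta).
\end{equation}
Therefore
\[
0\leq\log(1+\mu)-\log\mu\leq\log2+|\Theta-\E\Theta|+(|\Sigma|-\Delta)^+ .
\]
The last term has second moment at most $\E\Sigma^4/\Delta^2=O(k^2/\Delta^2)=o(1)$. With \eqref{varTheta}, this gives $\E\{\log(1+R)-\log\mu\}^2=o(k)$. Now \eqref{varTheta} and \eqref{logmu} prove (1). All the bounds are uniform for $\alpha$ in compact sets. \qed

\subsubsection{Proof of the remaining claims}

The score of $V$ with respect to $\alpha$ is $\Sigma$, and $\Var\,\Sigma=k\psi'(\alpha)$. So $\partial m_k/\partial\alpha=\mathrm{Cov}\{\log(1+R),\Sigma\}$. Claim (2) follows from (1) and the Cauchy--Schwarz inequality.

Rescale the simplex in \eqref{factor} to unit size and differentiate. This gives $\partial\Theta/\partial\log a'\leq a'$, and hence $0\leq\partial\log p_k(a';V)/\partial\log a'\leq k+a'$. Finally, let $B$ and $B^-$ be binomial with success probability $p$ and with $n$ and $n-1$ trials. Then
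\[
0\leq\frac{\partial\,\E\log(1+B)}{\partial\log p}=np\,\E\log\frac{2+B^-}{1+B^-}\leq np\,\E\frac1{1+B^-}\leq1 .
\]
The chain rule proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Write $\alpha_N=\alpha_{u_N}$ and $\zeta_{t,l}=\log V_{t,l}-\psi(\alpha_N)$. Under $\Pp_{N,0}$, Theorem~\ref{thm:gamma} and Lemma~\ref{lem:cells} give
\[
\hat\gammab-\gammab=O_p\{(NT)^{-1/2}\},\qquad|\mathcal T|/T\xrightarrow{p}1 .
\]
By the contiguity in Theorem~\ref{thm:lower}, both statements hold under $\Pp_{N,u_N}$, which is our law from now on. In particular, $\E(T-|\mathcal T|)=o(T)$.

First replace $\hat k$ by a non-random $k=(1-\epsilon_N)L_N+O(1)$. The event $\{t\in\mathcal T\}$ belongs to $\Fb_{t-1}$. All nodes of $S_t(h,h)$ have the threshold $a$ of Lemma~\ref{lem:key}. So on this event, given $\Fb_{t-1}$, the vector $(R_t,V_{t,1},\dots,V_{t,k})$ has the law of $(R,V)$ at $\alpha_N$. The variables
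\[
1\{t\in\mathcal T\}\{\log(1+R_t)-m_k(a,\alpha_N)\}-\sum_{l\leq k}\zeta_{t,l}
\]
are therefore martingale differences. By Lemma~\ref{lem:key}, their variances sum to at most $T\,o(k)+Ck\,\E(T-|\mathcal T|)=o(Tk)$. Writing $\bar R$ for the right side of the first equation in \eqref{ee}, we obtain
\begin{equation}\label{Rbar}
\bar R-m_k(a,\alpha_N)=\frac1T\sum_{t\leq T}\sum_{l\leq k}\zeta_{t,l}+o_p(\sqrt{k/T}).
\end{equation}

Next, $\log(\hat a/a)=O_p(\log h/\sqrt{NT})$. The last claim of Lemma~\ref{lem:key} gives
\[
\sup_{\alpha'}|m_k(\hat a,\alpha')-m_k(a,\alpha')|=O_p(k\log h/\sqrt{NT})=o_p(\sqrt{k/T}).
\]
Combining this with claim (2) of that lemma, uniformly for bounded $z$,
\begin{equation}\label{mexp}
m_k(\hat a,\alpha_N+z/\sqrt{Tk})-m_k(a,\alpha_N)=z\psi'(\alpha)\sqrt{k/T}+o_p(\sqrt{k/T}).
\end{equation}
The function $m_k(\hat a,\cdot)$ is continuous and strictly increasing. By \eqref{Rbar} and \eqref{mexp}, the root in \eqref{ee} exists with probability tending to one, and
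\begin{equation}\label{linear}
\psi'(\alpha)\sqrt{TL_N}\,(\hat\alpha-\alpha_N)=\frac1{\sqrt{TL_N}}\sum_{t\leq T}\sum_{l\leq L_N}\zeta_{t,l}+o_p(1).
\end{equation}
Here $k$ has been replaced by $L_N$, which is allowed because $k/L_N\to1$.

Since $\hat d-d=O_p(N^{-1/2})$, with probability tending to one $\hat k$ is one of the three integers within distance one of $\lfloor(1-\epsilon_N)L_N\rfloor$. The expansion \eqref{linear} holds for each of them, with the same leading term, so it holds for $\hat k$. The $\zeta_{t,l}$ are independent and centred, with variance tending to $\psi'(\alpha)$ and bounded fourth moments. Lyapunov's theorem gives the limit for $\hat\alpha$. As this holds for every bounded $u_N$, there is equality in \eqref{lam}. The limit for $\hat\beta_0$ follows from the delta method and Theorem~\ref{thm:gamma}. \qed

\end{document}
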